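# Dimensionality Reduction for Low-Rank Approximation under Hamming Distance

Claude

*Autonomous unpublished manuscript*

**Abstract.** Given a matrix and an integer $k$, the $\ell_0$ low-rank approximation problem asks for a real matrix of rank at most $k$ that differs from the input in the fewest entries. This is the worst-case form of robust PCA, and its optimum is the rigidity of the matrix. The best previous $(1+\varepsilon)$-approximation known to us takes time $n^{2^{\mathrm{poly}(k/\varepsilon)}}$ on an $n\times n$ matrix. We give one that takes time $2^{\mathrm{poly}(k/\varepsilon)}n^{2+o(1)}$, which is almost linear in the number of entries. Under the Exponential Time Hypothesis, the dependence on $k$ and $\varepsilon$ is optimal up to the polynomial in the exponent. Our starting point is FSketch, the linear sketch of Bera, Pratap and Verma for categorical vectors. We show that $\mathrm{poly}(k/\varepsilon)$ cells of such a sketch suffice to find near-closest vectors in a $k$-dimensional subspace, whatever the length of the vectors. This leaves a problem in $\mathrm{poly}(k/\varepsilon)$ real unknowns, which we solve by sampling the entries that a generic candidate gets wrong. The result extends to complex matrices and to tensors.

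## 1 Introduction

Many datasets are well described by a low-rank matrix except for some entries that are simply wrong. The size of such an error carries no information, so the natural measure of fit is the one used for categorical data: the number of positions where two arrays disagree. We write $|z|$ for the number of non-zero entries of a vector or matrix $z$, so that $|x-y|$ is the Hamming distance. For an $n_1\times n_2$ matrix $A$, let $n=\max(n_1,n_2)$ and

$$\mathrm{OPT}=\min\{|A-B| : B\in\mathbb R^{n_1\times n_2},\ \operatorname{rank}B\le k\}.$$

In data analysis, finding $B$ is called robust PCA [2]. In complexity theory, $\mathrm{OPT}$ is Valiant's rigidity of $A$ at rank $k$ [3]. Computing it is NP-hard even for $k=1$ [4].

**Problem statement:** Can a rank-$k$ matrix within distance $(1+\varepsilon)\mathrm{OPT}$ of an arbitrary input be found in time $f(k,\varepsilon)\cdot\mathrm{poly}(n)$, where the degree of the polynomial depends on neither $k$ nor $\varepsilon$? If so, can $f$ be singly exponential?

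### 1.1 Challenges in the existing approaches

Convex relaxations need assumptions on the input, such as incoherence [2]. For arbitrary inputs, Bringmann, Kolev and Woodruff [5] obtained a $\mathrm{poly}(k)$-approximation. Cohen-Addad et al. [6] gave the first approximation scheme, by viewing the problem as a dense constraint satisfaction problem over $\mathbb R^k$. Its running time is $n^{2^{\mathrm{poly}(k/\varepsilon)}}$ times a polynomial in the bit length of the entries.

A common route to faster algorithms is to sketch the left factor of an optimal solution, guess that sketch, and decode the right factor from it. Ban et al. [7] did this for Hamming distance over fixed finite fields. Over the reals the sketch cannot be guessed on a grid, since Hamming distance is discontinuous. Its entries must be kept as unknowns, and two difficulties follow.

1. A Hamming sketch is accurate at one scale of distances, and the columns of $A$ may have errors at all $\log n$ scales. The number of unknowns then grows with $n$.
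2. Even with a fixed number $\nu$ of unknowns, the objective can have $n^{\Omega(\nu)}$ pieces. A small uniform sample of entries cannot compare them when $\mathrm{OPT}$ is far below $n_1n_2$.

### 1.2 Overview of results

We answer both questions affirmatively.

**Theorem 1.** *There is a randomised algorithm that takes an $n_1\times n_2$ matrix $A$ of $\tau$-bit integers, an integer $k\ge1$ and $\varepsilon\in(0,1)$, and outputs $U\in\mathbb R^{n_1\times k}$ and $V\in\mathbb R^{k\times n_2}$ such that*

$$|A-UV|\le(1+\varepsilon)\,\mathrm{OPT}$$

*with probability at least $2/3$. It uses $2^{\mathrm{poly}(k/\varepsilon)}\,(n_1n_2)^{1+o(1)}\,\mathrm{poly}(\tau)$ bit operations. The entries of $U$ and $V$ are given exactly, as real algebraic numbers.*

Rational inputs are handled by clearing denominators.

**Few scales:** In FSketch [1], each cell holds a random linear combination of a random subset of the coordinates. The sketch is linear, and the expected Hamming distance between two sketches is a known increasing function of the original distance. We combine this with the fact that the weights of vectors in a $k$-dimensional subspace cluster around at most $k$ values. Only the scales near those values are needed, even for decoding a vector whose error lies at some other scale (Lemma 6). This removes the first difficulty.

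**Search by generic candidates:** We maintain an algebraic set containing an optimal setting of the unknowns and evaluate generic points of it. If such a point is not near-optimal, one of its wrong entries, chosen at random, has a good chance of supplying a new equation for the optimum. These equations lower the dimension of the set, so $\nu+1$ rounds suffice (Theorem 10). This removes the second difficulty.

**Optimality:** The problem is NP-hard for $k=1$ [4], and $\varepsilon<1/(n_1n_2)$ forces an exact answer. When $k$ is part of the input, it is NP-hard to approximate within a factor $\Omega(\log n)$ [6]. So, under the Exponential Time Hypothesis, neither parameter can enter the running time as $2^{(1/\varepsilon)^{o(1)}}$ or $2^{k^{o(1)}}$.

### 1.3 Organisation of the paper

Section 2 discusses related work. Section 3 presents the sketch and reduces the problem to few unknowns. Section 4 solves the reduced problem and proves Theorem 1 and its extensions. Section 5 concludes. The longer proofs are in the appendices.

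## 2 Related work

**Low-rank approximation under Hamming distance:** Over a fixed finite field, Ban et al. [7] gave a scheme with running time $n^{\mathrm{poly}(k/\varepsilon)}$. For binary matrices, they and Fomin et al. [8] gave almost-linear-time schemes that are doubly exponential in $k$. Velingker et al. [9] obtained time $2^{\mathrm{poly}(k/\varepsilon)}\mathrm{poly}(n)$ over $\mathbb F_2$. These algorithms enumerate over a finite alphabet. Over the reals, Fomin et al. [10] solve the problem exactly in time $f(k,\mathrm{OPT})\,\mathrm{poly}(n)$, which is useful when $\mathrm{OPT}$ is very small. The result closest to ours is [6], and we know of no later improvement to it.

**Sketching algorithms:** We take our cells, the formula for the probability that a cell is non-zero, and the idea of inverting that formula from Bera, Pratap and Verma [1]. Similar cells were used earlier by Kushilevitz, Ostrovsky and Rabani [11] and by Kane, Nelson and Woodruff [12]. The sketch in [7] is a related construction that keeps every scale.

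**Polynomial systems:** Treating a sketched factor as the unknowns of a polynomial system is an idea of Razenshteyn, Song and Woodruff [13]. It was applied to tensors, one mode at a time, in [14]. Sampling violated constraints goes back to Clarkson [15]. Our construction of generic points uses standard real algebraic geometry [16, 17]; Roy and Vorobjov [18] treat the related task of computing irreducible components. The contributions of this paper are the decoding guarantee from few scales, the search algorithm, and their combination.

| Notation | Meaning |
|---|---|
| $d$, $\mathcal D$ | a scale, a set of scales |
| $m$ | number of cells per scale |
| $f_d(z)$ | observed fraction of non-zero cells at scale $d$ |
| $g_d(t)$ | predicted fraction for a vector of weight $t$ |
| $\hat h(z)$ | estimated weight of $z$ |
| $\nu$ | number of real unknowns |

## 3 Sketching and Hamming distance estimation

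In this section $\mathbb F$ is $\mathbb R$, $\mathbb C$ or a finite field $\mathbb F_q$, and vectors have length at most $n$. Fix $\gamma\in(0,1]$ with $1/\gamma$ an integer, and put

$$\eta=\frac{\gamma}{100},\qquad \delta=\frac{\gamma}{1500},\qquad w=\Big\lceil\log_2\frac{16k}{\gamma}\Big\rceil,\qquad m=\Big\lceil \frac{c_0\,(k+\ln(kw/\delta))}{\eta^2}\Big\rceil,$$

where $c_0$ is a sufficiently large absolute constant. In particular, $2^{-\eta m}\le\delta/(kw)$.

### 3.1 Sketch construction

A *cell of scale $d$* is a random linear form

$$\phi(z)=\sum_i \xi_i r_i z_i .$$

All the $\xi_i$ and $r_i$ are independent. Each $\xi_i$ is $1$ with probability $1/d$ and $0$ otherwise. Over $\mathbb F_q$, the multiplier $r_i$ is uniform in $\mathbb F_q$, and we set $P=1-1/q$. Over $\mathbb R$ or $\mathbb C$, it is uniform in $\{1,\dots,2/\eta\}$, and we set $P=1$.

For prime $q$, this is one coordinate of a $d$-dimensional FSketch. We draw the cells independently, so that their number need not depend on $d$. Our sketch has $m$ cells of scale $d$ for every power of two $d$ with $2\le d\le 2^wn$.

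Define

$$g_d(t)=P\big(1-(1-\tfrac1d)^t\big).$$

**Lemma 2** (after [1]). *A cell of scale $d$ satisfies $g_d(|z|)-\eta/2\le\Pr[\phi(z)\ne0]\le g_d(|z|)$ for every $z$.*

*Proof.* With probability $(1-1/d)^{|z|}$, no non-zero coordinate of $z$ is selected, and then $\phi(z)=0$. Otherwise fix a selected $i$ with $z_i\ne0$, and fix all multipliers except $r_i$. Exactly one field element, used as $r_i$, makes $\phi(z)$ zero. It is drawn with probability $1/q$ over $\mathbb F_q$, and with probability at most $\eta/2$ otherwise. ∎

The increment $g_d(t+1)-g_d(t)=P(1-1/d)^t/d$ is at most $1/d$. For $t\le d/2$ it is at least $1/(4d)$. Hence

$$g_d(t)\le \frac td,\qquad\text{and}\qquad g_d(t')-g_d(t)\ge\frac{t'-t}{4d}\quad\text{for integers }0\le t\le t'\le \frac d2. \tag{1}$$

We use only a part of the sketch at a time. A *scale set* is a set

$$\mathcal D=\{2^{b_i+j}:1\le i\le k,\ 1\le j\le w\},\qquad b_1,\dots,b_k\in\{0,\dots,\lfloor\log_2n\rfloor\}.$$

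There are at most $(1+\log_2n)^k$ scale sets. Let $S_{\mathcal D}$ be the matrix whose rows are the cells with scales in $\mathcal D$. It has at most $M=mkw$ rows, and $M$ does not depend on $n$.

We say that $\mathcal D$ *suits* a subspace $C$ if, for each non-zero $c\in C$, it contains every power of two $d$ with $|c|<d\le8|c|/\gamma$.

**Lemma 3.** *Every subspace $C$ of dimension at most $k$ is suited by some scale set.*

*Proof.* Build a basis greedily, taking $c_i$ to be a vector of least weight in $C\setminus\operatorname{span}(c_1,\dots,c_{i-1})$. Then $|c_1|\le|c_2|\le\cdots$. Put $b_i=\lfloor\log_2|c_i|\rfloor$, and choose any remaining $b_i$ arbitrarily.

For non-zero $c\in C$, let $i$ be least with $c\in\operatorname{span}(c_1,\dots,c_i)$. Then $|c_i|\le|c|\le|c_1|+\dots+|c_i|\le k|c_i|$. So $|c|<d\le8|c|/\gamma$ implies $2^{b_i}<d\le2^{b_i+w}$. ∎

### 3.2 Hamming distance estimation

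Let $f_d(z)$ be the fraction of the $m$ cells of scale $d$ that are non-zero on $z$. The estimator of [1] solves $g_d(t)=f_d(z)$ for $t$. We allow a margin $\eta$ and cap the answer, so that a scale that is wrong for $z$ tends to give an underestimate.

**Definition 4** (Estimator). Let $\hat h_d(z)$ be the least integer $t\ge0$ such that $2t>d$ or $f_d(z)\le g_d(t)+\eta$. For a scale set $\mathcal D$, let $\hat h(z)=\max_{d\in\mathcal D}\hat h_d(z)$.

The defining condition is monotone in $t$. Therefore, for every integer $t\ge0$,

$$\hat h(z)\le t\iff f_d(z)\le g_d(t)+\eta\ \text{ for all } d\in\mathcal D \text{ with } d\ge2t. \tag{2}$$

The estimate depends only on the support of $S_{\mathcal D}z$, and it cannot increase when that support shrinks. The same rule assigns a value to any vector indexed by the rows of $S_{\mathcal D}$. We call this value its *score*.

### 3.3 Analysis of the estimator

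Fix $\mathcal D$. The sketch is *accurate* on a subspace if $f_d(z)$ is within $\eta$ of $g_d(|z|)$ for all $z$ in the subspace and all $d\in\mathcal D$.

**Lemma 5.** *The sketch is accurate on any fixed subspace of dimension at most $k+1$ with probability at least $1-\delta$.*

Since most scales are missing from $\mathcal D$, the estimate $\hat h(z)$ can be far from $|z|$. The main lemma says that minimising it over a coset of $C$ works nevertheless.

**Lemma 6.** *Let $C$ have dimension at most $k$, let $\mathcal D$ suit $C$, and let $\mathcal G$ be the event that the sketch is accurate on $C$. Let $a$ be a fixed vector at Hamming distance $h$ from $C$. If $z$ minimises $\hat h$ over $a+C$, with ties broken arbitrarily, then*

$$\mathbb E\big[\mathbf 1_{\mathcal G}\,(|z|-h)\big]\le2\gamma h .$$

Both lemmas are proved in Appendix A. The event $\mathcal G$ does not depend on $a$. We can therefore add the bounds for all columns of a matrix, without a union bound over the columns.

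### 3.4 Low-rank matrices from sketches

Let $X$ be a matrix with $k$ columns and $y$ a vector, both indexed by the rows of $S_{\mathcal D}$. We want a vector $v\in\mathbb F^k$ minimising the score of $y-Xv$.

A *pivot* $\pi=(I,J)$ consists of a set of rows and a set of columns of $X$ of equal size, possibly zero. There are at most $K=(M+k)^k$ pivots. Put $\mathrm{den}_\pi=\det X_{I,J}$, where the empty determinant is $1$. If $\mathrm{den}_\pi\ne0$, let $v_\pi$ be the vector supported on $J$ with $(Xv_\pi)_I=y_I$. By Cramer's rule, $v_\pi=\mathrm{num}_\pi/\mathrm{den}_\pi$, where the entries of $\mathrm{num}_\pi$ are polynomials in $X$ of degree less than $k$.

Define $\mathrm{dec}(X,y)$ to be the $v_\pi$ for which $y-Xv_\pi$ has the least score. Ties are broken by a fixed order on the pivots.

This vector minimises the score over all of $\mathbb F^k$. Indeed, given $v$, let $I_0$ be the set of rows where $y-Xv$ vanishes. Let $\pi=(I,J)$ index a largest non-singular submatrix within these rows. The rows in $I$ span the rows in $I_0$, and they annihilate $v_\pi-v$. So $y-Xv_\pi$ also vanishes on $I_0$, and its score is no larger.

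**Lemma 7.** *Fix $\lambda>0$ and matrices $A$, $U$, $V_0$, where $U$ has $k$ columns. Let $\mathcal D$ suit the column space of $U$. Let $V$ have columns $\mathrm{dec}(S_{\mathcal D}U,\,S_{\mathcal D}A_{*j})$. Then, with probability at least $1-\delta-2/\lambda$,*

$$|A-UV|\le(1+\lambda\gamma)\,|A-UV_0|.$$

*Proof.* Let $C$ be the column space of $U$, and let $h_j$ be the distance of $A_{*j}$ from $C$. Then $\sum_jh_j\le|A-UV_0|$. By linearity of the sketch, $z_j=A_{*j}-UV_{*j}$ minimises $\hat h$ over $A_{*j}+C$. By Lemma 6, the non-negative variable $\mathbf 1_{\mathcal G}\sum_j(|z_j|-h_j)$ has mean at most $2\gamma\sum_jh_j$. Markov's inequality and Lemma 5 finish the proof. ∎

Now draw independent sketches, $S$ for the columns of $A$ and $S'$ for its rows. For scale sets $\mathcal D,\mathcal D'$ and matrices $X,Y$ of the corresponding sizes, define

$$B(X,Y)_{ij}=\mathrm{dec}\big(Y,\ S'_{\mathcal D'}A_{i*}^{\mathsf T}\big)^{\mathsf T}\ \mathrm{dec}\big(X,\ S_{\mathcal D}A_{*j}\big).$$

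Every $B(X,Y)$ has rank at most $k$ and comes with a factorisation. The pair $(X,Y)$ has at most $2Mk$ entries.

**Proposition 8.**

*(a) With probability at least $0.9$, some choice of $\mathcal D,\mathcal D',X,Y$ has $|A-B(X,Y)|\le(1+50\gamma)^2\,\mathrm{OPT}$, where $\mathrm{OPT}$ is taken over $\mathbb F$.*

*(b) Fix the sketches and the scale sets. For each $(i,j)$ there are at most $2K(M+1)+K^2$ explicit polynomials in $(X,Y)$, of degree at most $2k$, such that whether $B(X,Y)_{ij}=A_{ij}$ depends only on which of them vanish.*

*Proof.* (a) Let $U^*V^*$ be optimal. Apply Lemma 7 with $U=U^*$, $V_0=V^*$ and $\lambda=50$. This gives $\mathcal D$, $X=S_{\mathcal D}U^*$ and a new right factor $V$. Now condition on $S$. Apply the lemma to $A^{\mathsf T}$ with the sketch $S'$, the left factor $V^{\mathsf T}$ and the right factor $U^{*\mathsf T}$. This gives $\mathcal D'$, $Y=S'_{\mathcal D'}V^{\mathsf T}$ and a matrix $U$ with $UV=B(X,Y)$. The total failure probability is at most $2(\delta+1/25)<0.1$.

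(b) Let $y=S_{\mathcal D}A_{*j}$. The winning pivot for column $j$ is determined by the vanishing of the polynomials $\mathrm{den}_\pi$ and of the entries of $\mathrm{den}_\pi\,y-X\,\mathrm{num}_\pi$. These are at most $K(M+1)$ polynomials. The same holds for row $i$, whose polynomials we mark with primes. If $\pi$ and $\pi'$ win, the entry is correct exactly when

$$(\mathrm{num}'_{\pi'})^{\mathsf T}\mathrm{num}_\pi-A_{ij}\,\mathrm{den}'_{\pi'}\,\mathrm{den}_\pi=0 .$$

We include this polynomial for each pair of pivots. ∎

## 4 Searching over the unknowns

A *zero-test system* consists of $N$ constraints on a point $\theta\in\mathbb R^\nu$. Each constraint has at most $s$ polynomials with $\tau$-bit integer coefficients and degree at most $\Delta$, where $\Delta\ge2$. It also has a rule that decides whether $\theta$ violates it, given only which of these polynomials vanish at $\theta$. Let $\mathrm{cost}(\theta)$ be the number of violated constraints. By Proposition 8(b), minimising $|A-B(X,Y)|$ is a problem of this kind.

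### 4.1 Generic points

We use three standard facts.

**Fact A** (sample points [16, Theorem 13.22]). Given $s$ polynomials in $\nu$ variables, of degree at most $\Delta$ and with $\tau$-bit integer coefficients, one can compute $(s\Delta)^{O(\nu)}$ points that meet every connected component of every realisable sign condition, together with the signs at those points. This takes time $(s\Delta)^{O(\nu)}\mathrm{poly}(\tau)$. Each point has a real univariate representation of degree $\Delta^{O(\nu)}$: its coordinates are rational functions of one real algebraic number.

**Fact B** (quantifier elimination [16, Theorem 14.16]). Consider a first-order formula over $\mathbb R$ with $O(\nu)$ variables, $O(1)$ quantifier blocks and $O(1)$ such polynomials. It is equivalent to a quantifier-free formula with $\Delta^{\mathrm{poly}(\nu)}$ integer polynomials of degree $\Delta^{\mathrm{poly}(\nu)}$, computable in time $\Delta^{\mathrm{poly}(\nu)}\mathrm{poly}(\tau)$.

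**Fact C** ([17, §§2.8, 3.3]). A real algebraic set is a finite union of irreducible components, and each of its irreducible algebraic subsets lies in one of them. If $Z'$ is irreducible of dimension $r$, its proper algebraic subsets have dimension less than $r$. Outside one such subset, $Z'$ is an analytic manifold of dimension $r$.

**Lemma 9.** *Let $Q$ be a polynomial in $\nu$ variables, of degree at most $2\Delta$ and with $\tau$-bit integer coefficients. Let $Z$ be its real zero set, and let $\beta\in(0,1)$. There is a bound $L=\Delta^{\mathrm{poly}(\nu)}$, depending only on $\Delta$ and $\nu$, for which the following hold.*

*(a) $Z$ has at most $L$ irreducible components.*

*(b) In time $\Delta^{\mathrm{poly}(\nu)}\mathrm{poly}(\tau+\log\frac1\beta)$ one can draw a list of at most $L$ points, in real univariate representation, that contains a point $\theta_{Z'}\in Z'$ for each component $Z'$. If $p$ is a fixed integer polynomial of degree at most $\Delta$ that is not identically zero on $Z'$, then $\Pr[p(\theta_{Z'})=0]\le\beta$.*

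The proof is in Appendix B. The list may also contain points outside $Z$, and the algorithm need not know which point is $\theta_{Z'}$.

### 4.2 Search algorithm

Set $\beta=1/(20(\nu+1)LNs)$ and $\kappa=\lceil(2/\gamma)\ln(20(\nu+1)L)\rceil$.

> **Algorithm 1.** Call Search$(0,0)$ and return the cheapest point evaluated.
>
> **procedure** Search$(Q,t)$
> 1. Draw the list of Lemma 9 for $Q$. Evaluate every constraint at every listed point.
> 2. For each listed point of positive cost, draw $\kappa$ of its violated constraints, uniformly and independently. Let $R$ be the set of polynomials of all the constraints drawn.
> 3. If $t<\nu$, use Fact A to list all sets of the form $R_0=\{p\in R:p(\theta)=0\}$ with $\theta\in\mathbb R^\nu$. For each, call Search$\big(Q+\sum_{p\in R_0}p^2,\ t+1\big)$.

**Theorem 10.** *With probability at least $0.9$, Algorithm 1 returns a point of cost at most $(1+\gamma)\min_\theta\mathrm{cost}(\theta)$. It uses $(s\Delta/\gamma)^{\mathrm{poly}(\nu)}\,N\,\mathrm{poly}(\tau+\log N)$ bit operations and applications of the rules.*

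*Proof.* Fix a minimiser $\theta^*$, and call a point *good* if its cost is at most $(1+\gamma)\,\mathrm{cost}(\theta^*)$. Follow the branch that always takes $R_0=\{p\in R:p(\theta^*)=0\}$. Let $Z_t$ be the zero set of $Q$ at depth $t$. Since $Q$ is a sum of squares, $Z_{t+1}$ is the subset of $Z_t$ on which all of $R_0$ vanishes. We define $Z_{\nu+1}$ in the same way. Each $Z_t$ contains $\theta^*$. Let $\rho_t$ be the largest dimension of a component of $Z_t$ containing $\theta^*$, so that $\rho_0=\nu$.

*Claim.* Conditioned on the past, with probability at least $1-\frac1{10(\nu+1)}$, either the list at depth $t$ contains a good point or $\rho_{t+1}<\rho_t$.

By Lemma 9 and a union bound, the following holds except with probability $LNs\beta=\frac1{20(\nu+1)}$:

(∗) for every component $Z'$ of $Z_t$, each polynomial of the system that vanishes at $\theta_{Z'}$ vanishes on all of $Z'$.

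Suppose that (∗) holds and no listed point is good. Then $\theta^*$ satisfies at least a fraction $1-\frac1{1+\gamma}\ge\gamma/2$ of the constraints violated by any listed point. So step 2 draws such a constraint for every listed point, except with probability $Le^{-\kappa\gamma/2}\le\frac1{20(\nu+1)}$. Assume that it does.

Let $Z'$ be a component of $Z_t$ containing $\theta^*$. Some drawn constraint is violated by $\theta_{Z'}$ and satisfied by $\theta^*$. One of its polynomials $p$ must therefore vanish at exactly one of these two points. If it vanished at $\theta_{Z'}$, then by (∗) it would vanish at $\theta^*$ too. Hence $p(\theta^*)=0\ne p(\theta_{Z'})$. Thus $p\in R_0$ and $Z'\not\subseteq Z_{t+1}$.

Any component of $Z_{t+1}$ containing $\theta^*$ lies in some such $Z'$, and we have just shown that the inclusion is proper. By Fact C it has smaller dimension than $Z'$. This proves the claim.

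The integer $\rho_t\ge0$ cannot decrease $\nu+1$ times. So a good point is listed with probability at least $0.9$.

For the running time, $R$ has at most $L\kappa s$ elements. Each call therefore has $(L\kappa s\Delta)^{O(\nu)}$ children, and there are $(s\Delta/\gamma)^{\mathrm{poly}(\nu)}$ calls in total. Every $Q$ is a sum of at most $\nu L\kappa s$ squares of input polynomials. Its degree is at most $2\Delta$, and its coefficients have $2\tau+\mathrm{poly}(\nu)\log(s\Delta/\gamma)$ bits. Each call uses Lemma 9 once, Fact A at most once, and at most $LNs$ zero tests. A zero test at a point in real univariate representation takes time polynomial in $\Delta^\nu$, $\tau$ and the size of the representation. ∎

### 4.3 Complexity analysis

*Proof of Theorem 1.* Put $\gamma=1/\lceil202/\varepsilon\rceil$. Sketch the rows and columns of $A$. For every pair of scale sets, run Algorithm 1 on the system of Proposition 8(b). Output the factors of the best $B(X,Y)$ found.

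By Proposition 8(a) and Theorem 10, with probability at least $0.8$ the output is at distance at most

$$(1+\gamma)(1+50\gamma)^2\,\mathrm{OPT}\le e^{101\gamma}\,\mathrm{OPT}\le(1+\varepsilon)\,\mathrm{OPT}.$$

Computing the sketches takes $O(n_1n_2\,m(w+\log n))$ arithmetic operations. For each scale, we tabulate $\hat h_d$ at the $m+1$ possible values of $f_d$ by binary search. With fast exact integer arithmetic this takes time $\mathrm{poly}(k/\varepsilon)\,n^{1+o(1)}$. Afterwards each rule takes time $\mathrm{poly}(s\log n)$.

Each system has

$$N=n_1n_2,\qquad \nu\le2Mk=\mathrm{poly}(k/\varepsilon),\qquad \Delta=2k,\qquad s=2^{\mathrm{poly}(k/\varepsilon)},$$

and its coefficients are integers of $O(\tau+\log n)+\mathrm{poly}(k/\varepsilon)$ bits. The number of systems is at most

$$(1+\log_2n)^{2k}\le2^{k^2+(\log_2(1+\log_2n))^2}=2^{k^2}n^{o(1)} .$$

Theorem 10 now gives the stated time. ∎

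### 4.4 Other fields and tensors

**Corollary 11.**

*(a) Theorem 1 holds with complex factors and the optimum taken over $\mathbb C$.*

*(b) For a matrix over $\mathbb F_q$, the same guarantee can be achieved in time $q^{\tilde O(k^3/\varepsilon^2)}(n_1n_2)^{1+o(1)}$.*

*(c) Let $A$ be a tensor of order $\ell\ge2$ whose $N$ entries are $\tau$-bit integers. With probability at least $2/3$, one can find a sum of $k$ real rank-one tensors whose Hamming distance from $A$ is within a factor $1+\varepsilon$ of the best possible, in time $2^{\mathrm{poly}(\ell k/\varepsilon)}N^{1+o(1)}\mathrm{poly}(\tau)$.*

*Proof.* (a) Replace each unknown and each polynomial by its real and imaginary parts.

(b) In place of Algorithm 1, try all of the at most $q^{2Mk}$ pairs $(X,Y)$.

(c) Take $\gamma=1/\lceil52\ell^2/\varepsilon\rceil$ and one independent sketch for the slices of each mode. Start from an optimal decomposition and refit its $\ell$ factor matrices in turn. To refit a mode, apply Lemma 7 with $\lambda=25\ell$ to the matrix whose columns are the slices of that mode. The $k$ columns of $U$ are the tensor products of the current factors in the other modes. The total failure probability is at most $\ell\delta+2/25<0.1$.

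The resulting tensor is determined by $\ell$ scale sets and at most $\ell Mk$ unknowns. As in Proposition 8(b), the correctness of each entry is decided by at most $\ell K(M+1)+K^\ell$ polynomials of degree at most $\ell k$. Apply Theorem 10 to each of the at most $(1+\log_2N)^{\ell k}$ choices of scale sets. The approximation factor is $(1+\gamma)(1+25\ell\gamma)^\ell\le e^{26\ell^2\gamma}\le1+\varepsilon$. ∎

## 5 Conclusion

For fixed rank and accuracy, the rigidity of a real matrix can be approximated, with a witness, in almost linear time. The proof uses two properties of FSketch: it is linear, and it converts Hamming distances into Hamming distances by a known rule. The polynomial in our exponent is large, so the result is theoretical and we report no experiments. We leave open the best exponent, and whether the dependence on $q$ in Corollary 11(b) can be made polynomial in $\log q$.

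## References

[1] D. Bera, R. Pratap and B. D. Verma, "Dimensionality reduction for categorical data," *IEEE Trans. Knowl. Data Eng.*; arXiv:2112.00362, 2021.

[2] E. J. Candès, X. Li, Y. Ma and J. Wright, "Robust principal component analysis?" *J. ACM*, 2011.

[3] L. G. Valiant, "Graph-theoretic arguments in low-level complexity," *MFCS*, 1977.

[4] N. Gillis and S. A. Vavasis, "On the complexity of robust PCA and $\ell_1$-norm low-rank matrix approximation," *Math. Oper. Res.*, 2018.

[5] K. Bringmann, P. Kolev and D. P. Woodruff, "Approximation algorithms for $\ell_0$-low rank approximation," *NeurIPS*, 2017.

[6] V. Cohen-Addad, C. Fan, S. Ghoshal, E. Lee, A. de Mesmay, A. Newman and T. C. Wang, "A PTAS for $\ell_0$-low rank approximation: Solving dense CSPs over reals," *SODA*, 2024.

[7] F. Ban, V. Bhattiprolu, K. Bringmann, P. Kolev, E. Lee and D. P. Woodruff, "A PTAS for $\ell_p$-low rank approximation," *SODA*, 2019.

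[8] F. V. Fomin, P. A. Golovach, D. Lokshtanov, F. Panolan and S. Saurabh, "Approximation schemes for low-rank binary matrix approximation problems," *ACM Trans. Algorithms*, 2020.

[9] A. Velingker, M. Vötsch, D. P. Woodruff and S. Zhou, "Fast $(1+\varepsilon)$-approximation algorithms for binary matrix factorization," *ICML*, 2023.

[10] F. V. Fomin, D. Lokshtanov, S. M. Meesum, S. Saurabh and M. Zehavi, "Matrix rigidity from the viewpoint of parameterized complexity," *SIAM J. Discrete Math.*, 2018.

[11] E. Kushilevitz, R. Ostrovsky and Y. Rabani, "Efficient search for approximate nearest neighbor in high dimensional spaces," *SIAM J. Comput.*, 2000.

[12] D. M. Kane, J. Nelson and D. P. Woodruff, "An optimal algorithm for the distinct elements problem," *PODS*, 2010.

[13] I. Razenshteyn, Z. Song and D. P. Woodruff, "Weighted low rank approximations with provable guarantees," *STOC*, 2016.

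[14] Z. Song, D. P. Woodruff and P. Zhong, "Relative error tensor low rank approximation," *SODA*, 2019.

[15] K. L. Clarkson, "Las Vegas algorithms for linear and integer programming when the dimension is small," *J. ACM*, 1995.

[16] S. Basu, R. Pollack and M.-F. Roy, *Algorithms in Real Algebraic Geometry*, 2nd ed., Springer, 2006.

[17] J. Bochnak, M. Coste and M.-F. Roy, *Real Algebraic Geometry*, Springer, 1998.

[18] M.-F. Roy and N. Vorobjov, "Computing the complexification of a semi-algebraic set," *ISSAC*, 1996.

[19] M. Talagrand, "Sharper bounds for Gaussian and empirical processes," *Ann. Probab.*, 1994.

## Appendix A: Proofs from Section 3.3

*Proof of Lemma 5.* We use the uniform convergence theorem [19]: for a class of events of VC dimension $u$, a sample of size $O((u+\ln(1/\delta'))/\alpha^2)$ estimates all their probabilities within $\alpha$, except with probability $\delta'$.

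Consider the events $\{\phi:\phi(z)\ne0\}$ for $z$ in the subspace. If they shatter cells $\phi_1,\dots,\phi_u$, then the subspace has vectors $z_1,\dots,z_u$ with $\phi_i(z_j)\ne0$ exactly when $i=j$. These vectors are linearly independent, so $u\le k+1$.

Apply the theorem with $\alpha=\eta/2$ and $\delta'=\delta/(kw)$ at each of the at most $kw$ scales. Lemma 2 accounts for the remaining $\eta/2$. ∎

*Proof of Lemma 6.* Fix $z^*\in a+C$ with $|z^*|=h$. Put $H=\hat h(z^*)$ and $c=z-z^*\in C$. By the choice of $z$, we have $\hat h(z)\le H$. Let $\mathcal G_a$ be the event that the sketch is accurate on $C+\mathbb Fa$. By Lemma 5 it fails with probability at most $\delta$.

**Step 1: on $\mathcal G_a$, we have $|z|\le(1+\gamma)h$.** Accuracy and (2) give $H\le h$, so $\hat h(z)\le h$. Suppose that $|z|>(1+\gamma)h$. Then

$$\tfrac\gamma2|z|<|z|-h\le|c|\le|z|+h<2|z| .$$

Let $d$ be the power of two in $[2|z|,4|z|)$. Then $c\ne0$ and $|c|<d<8|c|/\gamma$, so $d\in\mathcal D$. Also $d\ge2h$. Accuracy and (2) now give

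$$g_d(|z|)-\eta\le f_d(z)\le g_d(h)+\eta .$$

However, (1) gives $g_d(|z|)-g_d(h)\ge(|z|-h)/(4d)>\gamma/32>2\eta$, a contradiction.

**Step 2: on $\mathcal G$, we have $|z|-h\le|c|\le32H$.** The first inequality is the triangle inequality. Suppose that $|c|>32H$, and let $d$ be the power of two in $[2|c|,4|c|)$. Then $d\in\mathcal D$ and $d\ge2H$. A cell that is non-zero on $c$ is non-zero on $z$ or on $z^*$. By (2) and (1),

$$f_d(c)\le f_d(z)+f_d(z^*)\le\frac{2H}d+2\eta<\frac1{32}+2\eta .$$

Accuracy on $C$ and (1) give $f_d(c)\ge|c|/(4d)-\eta>\frac1{16}-\eta$. Hence $3\eta>1/32$, contradicting $\eta\le1/100$.

If $h=0$, then $H=0$ and Step 2 proves the lemma. Assume from now on that $h\ge1$.

**Step 3: $\mathbb E[\max(H-22h,0)]\le24\delta h$.** Let $t\ge22h$ be an integer. If $H>t$, then by (2) and (1) some $d\in\mathcal D$ with $d\ge2t$ satisfies

$$f_d(z^*)>\alpha_d:=\frac t{4d}+\eta .$$

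The count $mf_d(z^*)$ is binomial with success probability $\mu\le h/d$. We have $e\mu/\alpha_d\le11h/t\le1/2$ and $\alpha_dm\ge\eta m\ge2$. The Chernoff bound gives

$$\Pr[f_d(z^*)>\alpha_d]\le\Big(\frac{e\mu}{\alpha_d}\Big)^{\alpha_dm}\le\Big(\frac{11h}t\Big)^{\eta m}\le2^{2-\eta m}\Big(\frac{11h}t\Big)^2 .$$

Summing over at most $kw$ scales gives $\Pr[H>t]\le484\,\delta h^2/t^2$. Therefore

$$\mathbb E[\max(H-22h,0)]=\sum_{t\ge22h}\Pr[H>t]\le\frac{484\,\delta h^2}{22h-1}\le24\delta h .$$

**Conclusion.** Step 3 gives $\mathbb E[H\mathbf 1_{\neg\mathcal G_a}]\le22h\delta+24\delta h=46\delta h$. Use Step 1 on $\mathcal G_a$ and Step 2 on $\mathcal G\setminus\mathcal G_a$. Then

$$\mathbb E\big[\mathbf 1_{\mathcal G}(|z|-h)\big]\le\gamma h+32\cdot46\,\delta h\le2\gamma h. \qquad∎$$

## Appendix B: Proofs from Section 4.1

*Proof of Lemma 9.* We carry out Steps 1 to 3 for every $I\subseteq\{1,\dots,\nu\}$. Write $\theta=(x,y)$ with $x\in\mathbb R^I$. Let $\Gamma_I$ be the set of $(x,y)\in Z$ such that $y$ is an isolated point of the fibre $\{y':Q(x,y')=0\}$. We regard $\mathbb R^\emptyset$ as a single point.

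**Step 1: polynomial relations on $\Gamma_I$.** For an integer polynomial $p$ of degree at most $\Delta$, consider the set

$$\Lambda_p=\{(x,p(x,y)):(x,y)\in\Gamma_I\}.$$

A pair $(x,T)$ belongs to it exactly when

$$\exists y\,\exists\zeta\ \forall y'\ \Big[Q(x,y)=0\wedge T=p(x,y)\wedge\zeta>0\wedge\big(0<\|y'-y\|_2^2<\zeta\Rightarrow Q(x,y')\ne0\big)\Big].$$

Apply Fact B, and let $F_p(x,T)$ be the product of the non-zero polynomials in the resulting formula. It is non-zero and has degree at most $E=\Delta^{\mathrm{poly}(\nu)}$.

A real algebraic set has finitely many isolated points. So $\Lambda_p$ has finitely many points above each $x$, and its interior is empty. Wherever $F_p\ne0$, the truth value of the formula is locally constant. Hence $F_p$ vanishes on $\Lambda_p$:

$$F_p\big(x,p(x,y)\big)=0\qquad\text{for all }(x,y)\in\Gamma_I. \tag{3}$$

**Step 2: sheets.** For each $j\notin I$, compute $F_p$ for the coordinate $p=y_j$, and let $F_j$ be its square-free part. If $F_j$ involves $T$, let $W_j(x)$ be the product of its leading coefficient and its discriminant with respect to $T$. Otherwise let $W_j=F_j$. The product $W=\prod_jW_j$ is a non-zero polynomial of degree $\Delta^{\mathrm{poly}(\nu)}$. Standard gcd and resultant computations produce it within the stated time.

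Let $\Omega$ be a connected component of $\{x:W(x)\ne0\}$. Over $\Omega$, the polynomial $F_j(x,\cdot)$ has constant degree and simple complex roots. Its real roots are therefore constant in number and, listed in increasing order, are analytic functions of $x$. Choosing one root function for each $j\notin I$ gives an analytic map $\sigma:\Omega\to\mathbb R^\nu$, $x\mapsto(x,y(x))$. We call it a *sheet*.

**Step 3: the list.** Apply Fact A to $W$ and keep the sample points $x_0$ with $W(x_0)\ne0$. They meet every $\Omega$. The usual height bounds for algebraic numbers give a number $b=\Delta^{\mathrm{poly}(\nu)}\mathrm{poly}(\tau)$ such that $W(x_0)$ has absolute value at least $2^{-b}$, while the gradient of $W$ has norm at most $2^b$ within distance $1$ of $x_0$. So the open ball of radius $2^{-2b}$ about $x_0$ lies in the same $\Omega$ as $x_0$.

Approximate $x_0$ by a rational point, and place inside this ball a rational product grid with $\lceil E/\beta\rceil$ values per coordinate. Draw $x$ uniformly from the grid. Add to the list all real $(x,y)$ with $F_j(x,y_j)=0$ for every $j\notin I$. There are at most $E^\nu$ such points, one on each sheet over $\Omega$, and Fact A computes them.

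Over all $I$, both the number of sheets and the length of the list are at most $L=\Delta^{\mathrm{poly}(\nu)}$. The running time is as claimed.

**Step 4: every component has a sheet.** Let $Z'$ be a component of $Z$, of dimension $r$. Being irreducible, it is not a finite union of proper algebraic subsets. By Fact C it therefore has a point that lies on no other component and near which $Z'$ is an analytic manifold of dimension $r$.

Near that point, $Z$ is the graph of an analytic function over an open set $\Omega_0\subseteq\mathbb R^I$, for some $I$ of size $r$. This graph lies in $\Gamma_I$. Shrink $\Omega_0$ to a ball inside one component $\Omega$ of $\{W\ne0\}$. By (3) and continuity, the graph coincides with a single sheet $\sigma$ over $\Omega_0$.

For any polynomial $p$,

$$p\equiv0\text{ on }Z'\iff p\circ\sigma\equiv0\text{ on }\Omega_0\iff p\circ\sigma\equiv0\text{ on }\Omega. \tag{4}$$

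The first equivalence holds by Fact C, since $\sigma(\Omega_0)$ is an $r$-dimensional subset of $Z'$. The second is the identity theorem for analytic functions. It follows that $\sigma(\Omega)\subseteq Z'$, and that different components have different sheets. This proves (a).

**Step 5: genericity.** Let $x$ be the grid point drawn for the first sample point in $\Omega$, and put $\theta_{Z'}=\sigma(x)$. This point is in the list and in $Z'$.

Let $p$ be as in (b). By (3), the analytic function $F_p(\cdot,\,p\circ\sigma)$ vanishes on $\Omega_0$, and hence on $\Omega$. Write $F_p=T^u\,G$, where $G(\cdot,0)$ is a non-zero polynomial of degree at most $E$. By (4), $p\circ\sigma$ is not identically zero. The analytic functions on the connected set $\Omega$ form an integral domain, so $G(\cdot,\,p\circ\sigma)$ vanishes on $\Omega$.

Thus $p(\theta_{Z'})=0$ implies $G(x,0)=0$. By the Schwartz–Zippel lemma, this has probability at most $E/\lceil E/\beta\rceil\le\beta$. ∎
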